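\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cX{\mathcal{X}}
\def\cK{\mathcal{K}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\epsilon}
\def\nb{\bar\nu}
\def\one{\mathbf{1}}

\begin{document}
\title{The Minimax Label Complexity of Active Convex Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many labels a stream based active learner needs in order to come within $\eps$ of the best convex combination of $M$ binary classifiers, when that combination has risk at most $\nu$. For every nonincreasing, calibrated, convex margin loss, for small $\eps$ and for $M\ge\mathrm{poly}(1/\eps)$, the answer is $\Theta(\nu\,\phi^{-1}(\nu)\log(M)/\eps^2)$, where $\phi$ is the normalized loss. Active learning therefore saves a factor of exactly the order $\phi^{-1}(\nu)$ over labeling at random. For the squared loss the label complexity is $\Theta(\nu^{3/2}\log(M)/\eps^2)$, so the $\nu^2$ law of agnostic active classification fails. A one-pass mirror descent algorithm attains these bounds. The same algorithm improves the excess risk $O(\sqrt{\log(M)/T^{1-\mu}})$ of Ganti (2015) to $O(\sqrt{\log(M)/T})$. For smooth, strongly convex losses we also treat small $M$ and every ratio of $\eps$ to $\nu$. There our bounds match up to constants, except in one range of $M$ where they differ by at most a logarithm.
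\end{abstract}

\section{Introduction}
A weighted vote of simple classifiers often predicts much better than any one of them. Fitting the weights takes labels, and in many applications labels cost far more than unlabeled points. It is natural to ask how much can be saved by choosing which points to label.

Let $P$ be an unknown distribution on $\cX\times\{-1,+1\}$. We are given $M\ge2$ models $b_j:\cX\to\{-1,+1\}$, collected in a vector $b(x)$, and a convex margin loss $L$ that is $\Lambda$-Lipschitz on $[-1,1]$. We shift and rescale the loss by setting
\[
\phi(a)=\frac{L(1-2a)-L(1)}{2\Lambda},\qquad
R(\theta)=\E\,\phi\Big(\frac{1-y\la\theta,b(x)\ra}{2}\Big),\qquad R^*=\min_{\theta\in\Delta_M}R(\theta),
\]
where $\Delta_M$ is the probability simplex. Thus $\phi$ is convex and $1$-Lipschitz on $[0,1]$, and $\phi(0)=0$. Excess risks for $L$ are $2\Lambda$ times ours. A learner reads an i.i.d.\ unlabeled stream and decides, as each point arrives, whether to ask for its label. It halts almost surely and returns $\hat\theta\in\Delta_M$. \textbf{Our goal is to find the least number of labels with which a given excess risk can be guaranteed.}

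\begin{defn}
A learner is $(\eps,\nu)$-accurate if $\E R(\hat\theta)\le R^*+\eps$ whenever $R^*\le\nu$. The label complexity $N(\eps,\nu,M)$ is the infimum of those $n$ for which every collection of $M$ models has an $(\eps,\nu)$-accurate learner that, whenever $R^*\le\nu$, makes at most $n$ queries in expectation.
\end{defn}

\begin{defn}
The loss is \emph{admissible} if $\phi$ is nondecreasing and $\kappa:=\phi(1/2)>0$. It is \emph{curved} if, in addition, $\phi''$ is continuous and positive on $[0,1]$.
\end{defn}

Every nonincreasing, classification calibrated convex loss is admissible. The squared, logistic and exponential losses are curved. For admissible $\phi$, $\eps\in(0,1]$ and $\nu\ge0$ we write
\[
\phi^{-1}(s)=\max\{a\in[0,1]:\phi(a)\le s\},\qquad \nb=\nu+\eps,\qquad u=\phi^{-1}(\nb),\qquad\lambda=\frac{\eps}{\nb u}.
\]
Note that $\phi^{-1}(2s)\le2\phi^{-1}(s)$ and $\phi^{-1}(s)\ge\min\{s,1\}$. The letters $c,C$ denote positive constants that depend only on $\phi$ and may change from line to line.

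\citet{ganti} introduced active convex aggregation. His algorithm SMD-AMA has excess risk $O(\sqrt{\log(M)/T^{1-\mu}})$ after $T$ points, for a parameter $\mu\in[0,1)$. It makes at least $T^{1-\mu}$ queries in expectation, so this guarantee costs order $\log(M)/\eps^2$ labels for every $\mu$. He left open a sharper risk bound and any upper bound on the number of queries. More recently, \citet{hanneke} showed that for the zero-one loss and any class of VC dimension $d$, active learning reduces the leading term of the label complexity from $\nu d/\eps^2$ to $\nu^2d/\eps^2$. One might expect the same saving for convex aggregation. We show that the saving depends on the loss.

\textbf{Contributions.} Theorem~\ref{thm:upper} removes $\mu$ from Ganti's bound and shows that, for every admissible loss,
\begin{equation}\label{eq:main}
N(\eps,\nu,M)\le \frac{C\log M}{\eps\log(1+\lambda)}.
\end{equation}
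Theorem~\ref{thm:lower} shows that \eqref{eq:main} is tight for \emph{every} admissible loss when $\lambda\le c$ and $M\ge\eps^{-C}$, even if the stream is unlimited. In that range the results read as follows.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Loss $L(z)$ & Labels chosen at random & Active learning\\\hline
hinge, logistic, exponential & $\nu\log(M)/\eps^2$ & $\nu^2\log(M)/\eps^2$\\
squared & $\nu\log(M)/\eps^2$ & $\nu^{3/2}\log(M)/\eps^2$\\
$(1-z)^k$, $k\ge1$ & $\nu\log(M)/\eps^2$ & $\nu^{1+1/k}\log(M)/\eps^2$\\
$(1/2-z)_+$ & $\nu\log(M)/\eps^2$ & $\nu\log(M)/\eps^2$\\\hline
\end{tabular}
\end{center}
Each entry is both an upper and a lower bound, up to constants. In the first three rows our algorithm also reads a stream of optimal length. Theorem~\ref{thm:curved} extends the characterization, for curved losses, to small $M$ and to all $\lambda$.

Section~\ref{sec:md} recalls mirror descent, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:upper} analyzes it. Sections~\ref{sec:lower} and~\ref{sec:curved} contain the lower bounds and the results for curved losses. Section~\ref{sec:related} discusses earlier work. Two lemmas are proved in the appendix.

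\section{A brief review of mirror descent}\label{sec:md}
On the simplex, mirror descent with the entropy regularizer is the exponential weights method. Given gradient estimates $g_t\in\mathbb R^M$ and step sizes $\gamma_1\ge\gamma_2\ge\dots>0$, it sets
\begin{equation}\label{eq:md}
\theta_{t,j}\propto\exp(-\gamma_t\xi_{t-1,j}),\qquad \xi_t=g_1+\dots+g_t .
\end{equation}
We need a local form of the standard regret bound \citep{juditsky,cbl}. Let $\psi(s)=e^s-1-s$, and recall that $\psi(s)\le s^2$ on $[0,1]$.

\begin{lemma}\label{lem:md}
Suppose $g_t=w_td_t$ with $w_t\in\mathbb R$ and $d_t\in\{0,1\}^M$, and let $a_t=\la\theta_t,d_t\ra$. For all $\theta\in\Delta_M$,
\[
\sum_{t=1}^T\la\theta_t-\theta,g_t\ra\le\frac{\log M}{\gamma_T}+\sum_{t=1}^T\frac{a_t}{\gamma_t}\psi(\gamma_t|w_t|).
\]
\end{lemma}

\section{Algorithm Design}\label{sec:alg}
\textbf{Imputed subgradient estimates.} Let $\hat y_t$ be the sign of $\la\theta_t,b(x_t)\ra$, with ties broken arbitrarily. Put
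\[
d_{t,j}=\one\{b_j(x_t)\ne\hat y_t\},\qquad a_t=\la\theta_t,d_t\ra\le\tfrac12,\qquad z_t=\one\{y_t\ne\hat y_t\}.
\]
The loss of $\theta$ on $(x_t,y_t)$ is $(1-z_t)\phi(\la\theta,d_t\ra)+z_t\phi(1-\la\theta,d_t\ra)$. Write $\phi'$ for the right derivative (the left one at $1$). If the query indicator $Q_t$ is drawn with mean $p_t$, then
\begin{equation}\label{eq:w}
g_t=w_td_t,\qquad w_t=\phi'(a_t)-\frac{Q_tz_t}{p_t}\big(\phi'(a_t)+\phi'(1-a_t)\big)
\end{equation}
is an unbiased estimate of a subgradient of this loss at $\theta_t$. An unqueried point is treated as if the majority were right. The importance weight appears only when a query shows the majority to be wrong.

\textbf{Design of the query rule.} We use a second sequence $h_t$, with $2\gamma_t\le h_t\le1$, and set
\begin{equation}\label{eq:p}
p_t=\frac{2\gamma_t}{\log(1+h_t/a_t)}.
\end{equation}
We have $p_t\le1$ because $\log(1+2h)\ge h$ on $[0,1]$. If $a_t=0$ then $d_t=0$, and we take $p_t=w_t=0$. The identity
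\begin{equation}\label{eq:logmean}
\frac{h}{\log(1+h/a)}=\int_0^1a^{1-s}(a+h)^s\,ds
\end{equation}
shows that its left side is increasing and concave in $a$, and at most $a+h/2$. Each round takes $O(M)$ operations.

\begin{algorithm}[h]
\caption{Active aggregation with imputed labels (Input: $\phi$, sequences $\gamma_t,h_t$)}\label{alg}
\begin{algorithmic}
\STATE 1. Set $\xi_0=0$.
\FOR{$t=1,\dots,T$}
\STATE 2. Compute $\theta_t$ from \eqref{eq:md}. Read $x_t$ and compute $\hat y_t,d_t,a_t$.
\STATE 3. Ask for $y_t$ with the probability $p_t$ given by \eqref{eq:p}.
\STATE 4. Compute $g_t$ from \eqref{eq:w} and set $\xi_t=\xi_{t-1}+g_t$.
\ENDFOR
\STATE 5. Output $\hat\theta_T=\frac1T\sum_{t=1}^T\theta_t$.
\end{algorithmic}
\end{algorithm}

\section{Excess Risk and Query Analysis}\label{sec:upper}
\begin{thm}\label{thm:upper}
Let $n_T$ be the expected number of queries of Algorithm~\ref{alg}.
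\begin{enumerate}
\item[(a)] Take $h_t=2\gamma_t=\min\{1,\sqrt{\log(M)/t}\}$. For every convex Lipschitz loss and every $T$,
\[
\E R(\hat\theta_T)\le R^*+5\sqrt{\log(M)/T}.
\]
If the loss is admissible, then also $n_T\le T\phi^{-1}\big(R^*+5\sqrt{\log(M)/T}\big)+\sqrt{T\log M}$.
\item[(b)] Let the loss be admissible and $R^*\le\nu$. Take the constant sequences $h=\kappa\eps/(4\nb)$ and $\gamma=\min\{h,\eps\}/2$, and let $T=\lceil4\log(M)/(\gamma\eps)\rceil$. Then
\[
\E R(\hat\theta_T)\le R^*+\eps,\qquad n_T\le\frac{C\log M}{\eps\log(1+\lambda)}.
\]
\item[(c)] If moreover $a\phi'(a)^2\le B_0\phi(a)$ on $[0,1/2]$ for some $B_0\ge1$, then (b) also holds with $\gamma=h/(2B_0)$. In that case $T\le C\nb\log(M)/\eps^2$.
\item[(d)] For an admissible loss, a learner that is given only $\eps$ achieves the conclusion of (b) with $\nu=R^*$, at the price of $\lceil1/\eps\rceil$ additional queries.
\end{enumerate}
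\end{thm}
The condition in (c) holds whenever $\phi'(0)>0$, for all curved losses, and for $(1-z)^k$.

\subsection{Proof of Theorem~\ref{thm:upper}}
Condition on the past and on $(x_t,y_t)$, drop the index $t$, and assume $a>0$. If $Qz=0$, then $|w|=|\phi'(a)|\le1$, so $\frac a\gamma\psi(\gamma|w|)\le\gamma a\phi'(a)^2$. The event $Qz=1$ has probability $pz$. On it, $w=(1-1/p)\phi'(a)-\phi'(1-a)/p$, so $\gamma|w|\le s:=2\gamma/p$. Comparing power series gives $2\psi(s)\le s(e^s-1)$. Hence this event contributes at most
\begin{equation}\label{eq:gap}
pz\,\frac a\gamma\psi(s)=za\,\frac{2\psi(s)}s\le za(e^s-1)\le zh
\end{equation}
to the expectation of $\frac a\gamma\psi(\gamma|w|)$.

Let $\bar R=\frac1T\sum_t\E R(\theta_t)$, which is at least $\E R(\hat\theta_T)$. Convexity, unbiasedness and Lemma~\ref{lem:md} give
\begin{equation}\label{eq:master}
\bar R-R^*\le\frac{\log M}{\gamma_TT}+\frac1T\sum_{t=1}^T\E\big[h_tz_t+\gamma_ta_t\phi'(a_t)^2\big].
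\end{equation}
If $\phi$ is admissible, the loss of $\theta_t$ in round $t$ is at least $\max\{\phi(a_t),\kappa z_t\}$, because $a_t\le1/2$. With Jensen's inequality this yields
\begin{equation}\label{eq:self}
\frac1T\sum_t\E z_t\le\frac{\bar R}\kappa,\qquad\frac1T\sum_t\E\phi(a_t)\le\bar R,\qquad\frac1T\sum_t\E a_t\le\phi^{-1}(\bar R).
\end{equation}

\textbf{Part (a).} If $T<\log M$, use $\bar R-R^*\le1$. Otherwise, since $\sum_th_t\le2\sqrt{T\log M}$, the right side of \eqref{eq:master} is at most $(2+\frac52)\sqrt{\log(M)/T}$. The query bound follows from $p_t\le a_t+h_t/2$ and \eqref{eq:self}.

\textbf{Part (b).} Let $\mathcal E=\bar R-R^*$. By \eqref{eq:master} and \eqref{eq:self},
\begin{equation}\label{eq:b}
\mathcal E\le\eps/2+(h/\kappa)\bar R .
\end{equation}
The right side is at most $\eps/2+\frac{\eps}{4\nb}(\nu+\mathcal E)\le3\eps/4+\mathcal E/4$. Thus $\mathcal E\le\eps$ and $\bar R\le\nb$. By \eqref{eq:logmean}, \eqref{eq:self} and Jensen's inequality,
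\begin{equation}\label{eq:queries}
n_T\le\frac{2\gamma T}{\log(1+h/\phi^{-1}(\bar R))}\le\frac{10\log M}{\eps\log(1+h/\phi^{-1}(\bar R))}.
\end{equation}
Finally, $\log(1+h/u)=\log(1+\kappa\lambda/4)\ge\frac\kappa4\log(1+\lambda)$.

\textbf{Part (c).} Now $\gamma a\phi'(a)^2\le h\phi(a)/2\le\eps\phi(a)/(16\nb)$, as $\kappa\le1/2$. Hence $\mathcal E\le\eps/4+\frac{5\eps}{16\nb}(\nu+\mathcal E)$. This again gives $\mathcal E\le\eps$, and \eqref{eq:queries} is unchanged.

\textbf{Part (d).} Put $\nb=R^*+\eps$. For any $h\le\kappa/4$, choose $\gamma$ and $T$ from $h$ as in (b). Then \eqref{eq:b} and \eqref{eq:queries} still hold, and they give
\[
\bar R\le\frac43\nb,\qquad\mathcal E\le\frac\eps2+\frac{4h\nb}{3\kappa},\qquad n_T\le\frac{10\log M}{\eps\log(1+h/(2u))}.
\]
First run the algorithm with $h=\kappa/4$, and call the output $\theta'$. Then label $k=\lceil1/\eps\rceil$ fresh points, and for each toss a coin whose bias is the loss of $\theta'$ on that point. Given $\theta'$, the number $S$ of heads is binomial with parameters $k$ and $R(\theta')\ge R^*$. Therefore
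\[
\E\frac1{1+S}\le\min\Big\{1,\frac1{kR^*}\Big\}\le\frac{2\eps}\nb,\qquad\E(1+S)\le\frac{4\nb}\eps .
\]
Run the algorithm again with $h=\kappa/(6(1+S))$. The first inequality bounds the expected excess risk by $\eps/2+4\eps/9$. The bound on $n_T$ is increasing and concave in $1/h$, so the second inequality bounds the expected queries of this run by $C\log(M)/(\eps\log(1+\lambda))$. The first run obeys the same bound.\qed

\medskip
Call a learner \emph{blind} if it decides whether to query a point before looking at it. Passive learners are blind. Inequality \eqref{eq:gap} remains true if $p_t$ is increased. Taking $p_t=2\gamma/h$ in (b) therefore gives a blind $(\eps,\nu)$-accurate learner with $C\nb\log(M)/\eps^2$ expected queries.

\section{Lower Bounds}\label{sec:lower}
\begin{thm}\label{thm:lower}
Let the loss be admissible and $\nb\le1$.
\begin{enumerate}
\item[(a)] If $\lambda\le c$ and $M\ge\eps^{-C}$, then $N(\eps,\nu,M)\ge c\,\nb u\log(M)/\eps^2$.
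\item[(b)] If $\eps\le c\nb$ and $M\ge\eps^{-C}$, there are $M$ models for which every $(\eps,\nu)$-accurate learner reads at least $c\,\nb\log(M)/\eps^2$ points in expectation, for some $P$ with $R^*\le\nu$. A blind learner needs as many queries.
\item[(c)] If $\eps\le\kappa/24$ and $M\ge1/\eps$, then $N(\eps,\nu,M)\ge c\log(M)/(\eps\log(1/\eps))$.
\end{enumerate}
\end{thm}
Part (a) matches \eqref{eq:main}. Part (b) matches Theorem~\ref{thm:upper}(c) and the blind learner above. When $\lambda>c$, part (c) is within a factor $C\log(1/\eps)$ of \eqref{eq:main}.

\subsection{Hard instances}\label{sec:hard}
In our instances each model errs on a fraction of order $u$ of the space, while the uniform mixture has risk at most $\nu$. The models disagree everywhere, so the learner cannot confine its queries to a small region.

Let $\cX$ consist of $D$ groups of $G$ points each, and put $m=DG$. The marginal distribution is uniform, and for functions on $\cX$ we use the inner product and norm of $L^2$ of this marginal. For such a function $v$, let $v^\circ$ be $v$ with its mean on each group subtracted.

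Let $q\ge2$ divide $G$, with $q\le M$. Split each group, independently and uniformly at random, into $q$ numbered parts of equal size. Merging the parts with the same number gives a partition of $\cX$ into $q$ sets. Draw $\lfloor M/q\rfloor$ independent partitions of this kind, and call all the resulting sets $A_1,A_2,\dots$. The model $b_j$ is $-1$ on $A_j$ and $+1$ elsewhere. We repeat a model if needed to reach $M$, and ignore the copies. Write $a_\theta=\sum_j\theta_j\one_{A_j}$, and let $\cK$ be the set of all $a_\theta$. Every member of $\cK$ has mean $1/q$ on each group, and the constant $1/q$ belongs to $\cK$. The next lemma says that $\cK$ nearly contains many perturbations of this constant.

\begin{lemma}\label{lem:hull}
Let $v\ge0$ have sum at most $1$ on each group. Put $\rho=\frac{1-1/q}{1-1/G}\in[\frac12,1]$ and $\Gamma=\prod_g\big(1+q\sum_{x\in g}v^\circ(x)^2\big)$, where $g$ ranges over the groups. Then $\pi=1/q+\rho v^\circ$ takes values in $[0,1]$, and
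\[
\E\,\mathrm{dist}(\pi,\cK)^2\le\frac{8(\Gamma-1)}{qM}.
\]
\end{lemma}

Let $\eta(x)=\P(y=-1\mid x)$. Then $R(\theta)=F(a_\theta)$, where
\[
F(a)=\la1-\eta,\phi(a)\ra+\la\eta,\phi(1-a)\ra
\]
is convex and $1$-Lipschitz. Since $\phi'\ge2\kappa$ on $[1/2,1]$, the number $\chi=\phi'(1/q)+\phi'(1-1/q)$ lies in $[2\kappa,2]$. For $a\in\cK$ the function $a-1/q$ has mean zero, so linearizing at $1/q$ gives
\begin{equation}\label{eq:lin}
F(1/q)-F(a)=\chi\la\eta,a-1/q\ra-\mathrm{Rem}(a),\qquad\mathrm{Rem}(a)\ge0 .
\end{equation}
In the inner product, $\eta$ may be shifted by a constant or replaced by $\eta^\circ$.

When $\eps\le\nb/2$ we use the parameters
\begin{equation}\label{eq:rq}
r=\nb/8,\qquad q=\text{the power of two in }[4/u,8/u).
\end{equation}
By convexity $\phi(1/q)\le\nb/4$. Hence
\begin{equation}\label{eq:inclass}
\la\eta,1\ra\le2r\quad\Longrightarrow\quad R^*\le F(1/q)\le\nb/4+2r\le\nu .
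\end{equation}

\textbf{Dilution.} Add to any instance a point of mass $1-w$ at which the label and all models equal $+1$. This multiplies all risks by $w$. A learner for the diluted instance can be simulated on the original one, so
\begin{equation}\label{eq:dilute}
N(\eps,\nu,M)\ge N(\eps/w,\nu/w,M)\qquad(\eps\le w\le1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Part (a).} Take $r,q$ from \eqref{eq:rq}, let $G=q$, and set
\[
\delta=\Big(\frac\kappa{440}\Big)^2,\qquad h=\frac{10\eps}{\kappa r},\qquad s=qh,\qquad D=\Big\lfloor\frac{\log M}{2s^2r}\Big\rfloor .
\]
For small enough $c$ we have $\eps\le\nb/2$ and $s\le640\lambda/\kappa\le\delta$. It follows that
\begin{equation}\label{eq:sizes}
\log M\le4s^2rD,\qquad m\ge c\,\nb u\log(M)/\eps^2,\qquad qm\le\eps^{-2}\log M .
\end{equation}
For large enough $C$ we also have $q\le M$, $3M^{-1/4}\le\eps$, $1/M\le\min\{\delta,\eps\}$ and $\log(qm)\le\delta\log M$.

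Draw the values $\eta(x)\in\{0,1\}$ independently with mean $r$. The labels are then deterministic given $\eta$. By \eqref{eq:inclass} and Chernoff's bound, $\P(R^*>\nu)\le e^{-rm/3}\le1/M$.

\emph{Choice of the models.} Apply Lemma~\ref{lem:hull} to $v=h\eta$, whose group sums are at most $s$. We have $\E\Gamma\le(1+s^2r)^D\le\sqrt M$. As $q\ge4$, Markov's inequality shows that, with probability at least $3/4$ over the models,
\begin{equation}\label{eq:approx}
\E_\eta\,\mathrm{dist}(\pi,\cK)\le(8/\sqrt M)^{1/2}\le\eps .
\end{equation}
Say that $I\subset\cX$ \emph{crowds} $A_j$ if $|A_j\cap I|\ge2\delta D$. Fix $I$ with $|I|\le\delta m$. Then $|A_j\cap I|$ is a sum of $D$ independent Bernoulli variables of total mean at most $\delta D$. So a given partition contains a crowded set with probability at most $qe^{-\delta D/3}$. The probability that $m$ or more partitions do so is at most $(Me^{-\delta D/3})^m\le8^{-m}$, by \eqref{eq:sizes}. A union bound over $I$ shows that, with probability at least $1-4^{-m}$,
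\begin{equation}\label{eq:crowd}
\text{every $I$ with $|I|\le\delta m$ crowds fewer than $qm$ of the sets $A_j$.}
\end{equation}
Fix models that satisfy both \eqref{eq:approx} and \eqref{eq:crowd}.

\emph{Gain of the best aggregate.} Where $\eta=0$ we have $\pi\le1/q$, so the loss of $\pi$ is at most that of $1/q$. Where $\eta=1$ we have $1/q\le\pi\le2/q\le1/2$, so the loss of $\pi$ is smaller by at least $2\kappa\rho h\eta^\circ$. Also $\E[\eta(x)\eta^\circ(x)]=r(1-r)(1-1/q)\ge r/2$. With \eqref{eq:approx} we get
\begin{equation}\label{eq:oracle}
\E[F(1/q)-R^*]\ge\kappa hr/2-\eps=4\eps .
\end{equation}

\emph{Gain of the learner.} Suppose an $(\eps,\nu)$-accurate learner makes at most $\delta^2m$ expected queries whenever $R^*\le\nu$. The unlabeled stream is independent of $\eta$, so we regard it as part of the learner's randomness. Let $X_1,\dots,X_\tau$ be the distinct points queried, in order. Then $\P(\tau>\delta m)\le\delta+1/M\le2\delta$. At any time, given the history, the unqueried values of $\eta$ are independent with mean $r$. Hence \eqref{eq:lin} gives
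\begin{equation}\label{eq:gain}
\E[F(1/q)-R(\hat\theta)]\le\chi\,\E\la\eta-r,a_{\hat\theta}\ra\le\frac2m\,\E\max_jS_j,\qquad S_j=\sum_{t\le\tau}\one_{A_j}(X_t)(\eta(X_t)-r).
\end{equation}

We use a maximal inequality. Let $(c_{i,t})_t$, $1\le i\le J$, be predictable $\{0,1\}$-valued sequences, each with at most $V$ ones. For $\zeta\in(0,1]$, the conditional mean of $e^{\zeta(\eta(X_t)-r)}$ is at most $e^{r\psi(\zeta)}\le e^{r\zeta^2}$. Bounding a maximum of exponentials by their sum gives
\[
\E\max_{i\le J}\sum_{t\le\tau}c_{i,t}(\eta(X_t)-r)\le\frac{\log J}\zeta+\zeta rV .
\]
Split each $S_j$ into three parts, and recall that $\log M\le4s^2rD$.
\begin{enumerate}
\item Terms with $t\le\delta m$ for which $\{X_1,\dots,X_{t-1}\}$ does not crowd $A_j$. Take $J=M$, $V=3\delta D$ and $\zeta=s/\sqrt\delta$. The expected maximum is at most $7\sqrt\delta\,srD$.
\item The other terms with $t\le\delta m$. Number the sets in the order in which they become crowded, breaking ties by index. Let $c_{i,t}=1$ if $t\le\delta m$, the $i$th such set is crowded before step $t$, and it contains $X_t$. These sequences are predictable. By \eqref{eq:crowd} we may take $J=qm$, the last sequence being zero. With $V=D$ and $\zeta=s\sqrt\delta$, the expected maximum is at most $5\sqrt\delta\,srD$.
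\item Terms with $t>\delta m$. Condition on the learner's randomness and its first $\lfloor\delta m\rfloor$ answers, which determine whether $\tau>\delta m$. Take $J=M$, $V=D$ and $\zeta=s$. The expected maximum is at most $5srD\,\P(\tau>\delta m)\le10\delta srD$.
\end{enumerate}
Since $sD/m=h$, the right side of \eqref{eq:gain} is at most $44\sqrt\delta\,hr=\eps$. By \eqref{eq:oracle}, $\E[R(\hat\theta)-R^*]\ge3\eps$. But accuracy implies $\E[R(\hat\theta)-R^*]\le\eps+\P(R^*>\nu)\le2\eps$. This contradiction shows that $N\ge\delta^2m$, and \eqref{eq:sizes} completes the proof.

\textbf{Part (b).} Apply (a) to $(\eps/\nb,\nu/\nb)$. Since $\phi^{-1}(1)=1$, this gives models that require $c\nb^2\log(M)/\eps^2$ queries. Dilute them with $w=\nb$. If a learner for the diluted problem reads $n$ points in expectation, or blindly queries $n$ points in expectation, then its simulation makes at most $\nb n$ expected queries to the original problem. Hence $n\ge c\nb\log(M)/\eps^2$.

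\textbf{Part (c).} This is a product of the familiar singleton examples \citep{dasgupta}. Take $D=\lfloor\log M/\log q\rfloor\ge1$ groups of size $q=2\lfloor\kappa/(12\eps)\rfloor\ge4$. Use the $q^D$ models that equal $-1$ at exactly one point of each group, and let the labels be those of a uniformly random model. Then $R^*=0$.

Suppose the learner makes at most $qD/16$ expected queries. In a uniformly chosen group, it makes more than $q/2$ queries with probability at most $1/8$. It finds the negative point within its first $q/2$ queries there with probability at most $1/2$. If neither happens, that point is uniform among at least two unqueried points. Since $a_{\hat\theta}$ sums to $1$ on the group, it exceeds $1/2$ at no more than one of them. So the expected risk is at least $\frac1q\cdot\frac38\cdot\frac\kappa2>\eps$, and $N\ge qD/16$.\qed

\section{Label Complexity for Curved Losses}\label{sec:curved}
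Curvature permits a faster rate when there are few models. It also lets us prove a sharp lower bound for large $\lambda$.

\begin{thm}\label{thm:curved}
Let the loss be curved, $\nb\le\kappa/24$ and $M\ge C$. Then
\[
\frac c\eps\min\Big\{M\nb,\ \frac{\log(1+M\eps/u)}{\log(1+\lambda)}\Big\}\ \le\ N(\eps,\nu,M)\ \le\ \frac C\eps\min\Big\{M\nb,\ \frac{\log M}{\log(1+\lambda)}\Big\}.
\]
\end{thm}
Since $M\eps/u=M\nb\lambda$, both sides have order $M\nb/\eps$ when $M\le u/\eps$. They also agree up to constants when $M\ge(u/\eps)^{1+\omega}$, for any fixed $\omega>0$. Between these ranges they differ by at most a factor $O(\log(2u/\eps))$. For the squared loss and $\eps\le\nu^{3/2}$, the label complexity in both ranges is of order
\[
\min\big\{M\nu/\eps,\ \nu^{3/2}\log(M)/\eps^2\big\}.
\]
In the proofs we fix $0<\alpha\le1\le\beta$ with $\alpha\le\phi''\le\beta$. In particular $\phi(a)\ge\alpha a^2/2$.

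\subsection{Proof of the lower bound}
Let $K=2048\beta/\kappa^2$. It suffices to prove that
\begin{equation}\label{eq:claim}
N(\eps,\nu,M)\ge\frac{c\log(1+M\eps/u)}{\eps\log(1+\lambda)}\qquad\text{if }\nb\le\kappa/24\text{ and }M\nb\ge64K .
\end{equation}
Indeed, the bound in \eqref{eq:claim} is at least $c/\eps$. If $M\nb<64K$, use \eqref{eq:dilute} with $w=M\nb/(64K)$. Then $\nb/w=64K/M\le\kappa/24$ for $M\ge C$, and \eqref{eq:claim} gives $N\ge cw/\eps$, as required.

If $\eps>\nb/(64K)$, then $M\ge1/\eps$ and $u\le\sqrt{2\nb/\alpha}\le C\sqrt\eps$. So $\log(1+\lambda)\ge c\log(1/\eps)$. As $\eps\le u$, Theorem~\ref{thm:lower}(c) implies \eqref{eq:claim}. From now on assume $\eps\le\nb/(64K)$.

\emph{The instance.} Take $r,q$ from \eqref{eq:rq} and put $\sigma^2=K\eps\le r/8$. Let $G$ be the power of two in $[1/r,2/r)$. Let $B$ be the least power of two that is at least $\max\{2,\sigma^2/r^2\}$. Both $q$ and $B$ are at most $1/r$, so they divide $G$. Cut each group into cells of $B$ points. Independently in each cell, pick a uniformly random point. Set $\eta=r+H$ at the picked points, where $H=\sigma\sqrt B$, and $\eta=r$ elsewhere.

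The mean of $\eta$ on each group is $r+H/B\le2r$, so $R^*\le\nu$ always, by \eqref{eq:inclass}. The mean of $(\eta^\circ)^2$ on each group is $\sigma^2(1-1/B)\in[\sigma^2/2,\sigma^2]$. Either $B=2$ and $H^2=2\sigma^2$, or $H\le\sqrt2\,\sigma^2/r$. In both cases $r+H\le1/2$, and the Kullback--Leibler divergence between the two label distributions satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(r,r+H)\le\frac{2H^2}{r+H}\le\frac{4\sigma^2}r .
\end{equation}
Let the number of groups be
\[
D=\Big\lfloor\frac{\log(1+M\eps/(2u))}{\log(1+8K\lambda)}\Big\rfloor .
\]
Since $M\eps/u\ge64K\lambda$, we have $D\ge1$, and hence $D\ge c\log(1+M\eps/u)/\log(1+\lambda)$.

Apply Lemma~\ref{lem:hull} to $v=\eta/4$, whose group sums are at most $rG/2\le1$. Here
\[
\Gamma\le(1+qG\sigma^2/16)^D\le(1+8K\lambda)^D\le1+M\eps/(2u).
\]
So we can fix models with $\E_\eta\,\mathrm{dist}(\pi,\cK)^2\le4\eps/(qu)\le\eps$.

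\emph{Gain of the best aggregate.} The remainder in \eqref{eq:lin} now lies between $\frac\alpha2\|a-1/q\|^2$ and $\frac\beta2\|a-1/q\|^2$. Let $1/q+f$ be the point of $\cK$ nearest to $\pi=1/q+\rho\eta^\circ/4$. Then
\[
\E\la\eta^\circ,f\ra\ge\frac{\sigma^2}{16}-\sigma\sqrt\eps\ge\frac{\sigma^2}{32},\qquad\E\|f\|^2\le\Big(\frac\sigma4+\sqrt\eps\Big)^2\le\sigma^2 .
\]
Apply \eqref{eq:lin} to $1/q+tf\in\cK$, with $t=\kappa/(16\beta)$. This gives
\[
\E[F(1/q)-R^*]\ge\frac{t\kappa\sigma^2}{16}-\frac{\beta t^2\sigma^2}2=\frac{\kappa^2\sigma^2}{512\beta}=4\eps .
\]

\emph{Gain of the learner.} Put $\delta=\alpha/(6K)$, and suppose the learner makes $n\le\delta^3rm/\sigma^2$ expected queries. Let $\mathcal T$ be its transcript, including its randomness. Condition \eqref{eq:lin} on $\mathcal T$ and maximize the resulting quadratic over all $a$. We obtain
\begin{equation}\label{eq:post}
\E[F(1/q)-R(\hat\theta)]\le\frac2\alpha\E\big\|\E[\eta^\circ\mid\mathcal T]\big\|^2=\frac{2\sigma^2}\alpha\cdot\frac Bm\sum_{\text{cells}}\Big(\P(\hat I=I)-\frac1B\Big).
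\end{equation}
Here $I$ is the picked point of the cell, and $\hat I$ is drawn from the posterior $(\varrho_i)$ of $I$ given $\mathcal T$. The equality uses $\sum_i(\varrho_i-1/B)^2=\sum_i\varrho_i^2-1/B$.

Fix a cell and let $n_0=\delta^2Br/\sigma^2$. Stop the learner just before its number of queries in this cell would exceed $n_0$. Let $\tilde I=\hat I$ if it is not stopped, and let $\tilde I$ be a fixed point of the cell otherwise. Write $\P_i$ for the law of this experiment given $I=i$. Write $\P_0$ for its law when $\eta=r$ on the whole cell, the other cells being drawn as before. By the chain rule and \eqref{eq:kl},
\[
\frac1B\sum_i\mathrm{KL}(\P_0\|\P_i)\le\frac{n_0}B\cdot\frac{4\sigma^2}r=4\delta^2 .
\]
Pinsker's and Jensen's inequalities give $\P(\tilde I=I)\le1/B+\sqrt2\,\delta$. Averaged over the cells, the probability of being stopped is at most $nB/(mn_0)\le\delta$. So \eqref{eq:post} is at most $6\delta\sigma^2/\alpha=\eps$, and the expected excess risk is at least $3\eps$. We conclude that $N\ge\delta^3rm/\sigma^2\ge\delta^3D/(K\eps)$, which proves \eqref{eq:claim}.\qed

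\subsection{Proof of the upper bound}
By Theorem~\ref{thm:upper}(b), it remains to show that $N\le CM\nb/\eps$.

\emph{Reduction to a known marginal.} Identify $x$ with its pattern $b(x)\in\{-1,+1\}^M$. Read enough unlabeled points that the empirical law of the patterns is within $\eps/4$ of the true law in expected total variation. Replacing the marginal by this empirical law changes every risk by at most the total variation distance. A fresh label for any observed pattern can be obtained by waiting for the pattern to recur. It therefore suffices to treat a known marginal on a finite set, with labels available at points of our choice, and to achieve expected excess risk $CMR^*/n$ with $CM+n$ queries. We then take $n$ of order $M\nb/\eps$.

Let $a_\theta=(1-\la\theta,b\ra)/2$, let $\cK$ be the set of these functions, and let $V$ be their span in $L^2$ of the marginal. Its dimension $d$ is at most $M$, and we may assume $d\ge1$. Put $Z=\one\{y=-1\}$ and $\ell(a,Z)=\phi(|Z-a|)$. The risk $F(a)=\E\ell(a(x),Z)$ is $\alpha$-strongly convex and $\beta$-smooth on $\cK$. Its minimizer $a^*$ satisfies $\E(Z-a^*(x))^2\le2R^*/\alpha$.

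\emph{A starting point.} We use Theorem 1.1 of \citet{chenprice}, in the following form. For a $d$-dimensional space $V$ of functions on a finite probability space, there is a randomized procedure that reads $O(d)$ values of an arbitrary function $f$ and returns $\tilde f\in V$ with $\E\|\tilde f-f\|^2\le2\min_{v\in V}\|v-f\|^2$.

Let $f(x)$ be one independent draw of $Z$ at each $x$, queried only when it is read. Let $a^0$ be the projection of $\tilde f$ onto $\cK$. Since $\E\|f-a^*\|^2\le2R^*/\alpha$, we have $\E\|a^0-a^*\|^2\le CR^*$. Define $\hat Z(x)=\one\{a^0(x)>1/2\}$. On a fresh example,
\[
\P(Z\ne\hat Z(x))\le4\,\E(Z-a^0(x))^2\le CR^* .
\]

\emph{Gradient steps.} Let $k_x\in V$ represent evaluation at $x$, so that $\E_x\|k_x\|^2=d$. Draw $X$ with density $\|k_x\|^2/d$ relative to the marginal, and query its label. With $\ell'$ the derivative in the first argument,
\[
g(a)=\E_x\big[\ell'(a(x),\hat Z(x))k_x\big]+\frac d{\|k_X\|^2}\big(\ell'(a(X),Z)-\ell'(a(X),\hat Z(X))\big)k_X
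\]
is an unbiased estimate of the gradient of $F$ in $V$. Given $\hat Z$, its variance is at most $4d\,\P(Z\ne\hat Z(x)\mid\hat Z)$ for every $a\in\cK$. So its error $\Xi$ satisfies $\E\|\Xi\|^2\le CMR^*$.

Let $a^+$ be the projection of $a-\gamma g(a)$ onto $\cK$, where $\gamma\le1/(2\beta)$. Smoothness with strong convexity, the projection property, and Young's inequality give, respectively,
\begin{align*}
F(a^+)-F(a^*)&\le\la g(a)-\Xi,a^+-a^*\ra+\tfrac\beta2\|a^+-a\|^2-\tfrac\alpha2\|a-a^*\|^2,\\
2\gamma\la g(a),a^+-a^*\ra&\le\|a-a^*\|^2-\|a^+-a^*\|^2-\|a^+-a\|^2,\\
-\la\Xi,a^+-a\ra&\le\gamma\|\Xi\|^2+\tfrac1{4\gamma}\|a^+-a\|^2 .
\end{align*}
Also $\E\la\Xi,a-a^*\ra=0$. Start from $a^{(t_0)}=a^0$ at $t_0=\lceil4\beta/\alpha\rceil$, and take $n$ steps with $\gamma_t=2/(\alpha(t+1))$. Write $e_t=\E\|a^{(t)}-a^*\|^2$. Combining the three inequalities yields
\[
t\,\E[F(a^{(t+1)})-F(a^*)]\le\tfrac\alpha4\big(t(t-1)e_t-(t+1)t\,e_{t+1}\big)+CMR^* .
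\]
Sum over $t$, and use $e_{t_0}\le CR^*$ and $\sum t\ge n^2/2$. The average of the $a^{(t+1)}$ with weights proportional to $t$ then has expected excess risk at most $CMR^*/n$.\qed

\section{Related Work}\label{sec:related}
\citet{tsybakov} found the optimal passive rates of convex aggregation for the squared loss, including a transition in $M$. Theorem~\ref{thm:curved} is an active counterpart that also tracks the optimal risk. Mirror descent with averaging was applied to aggregation by \citet{juditsky}. \citet{ganti} combined it with the importance weights of \citet{beygelzimer}, and Algorithm~\ref{alg} keeps that outline.

The closest algorithmic result is that of \citet{castro}. For prediction with experts under the zero-one loss, they show that querying in proportion to the weighted disagreement preserves the optimal worst-case regret. They bound the number of queries when the best expert is separated from the rest by a gap. The risk bound in Theorem~\ref{thm:upper}(a) rests on the same principle. \citet{hoeven} use a variance based query rule for strongly convex losses. Both papers compete with a single expert. The estimate \eqref{eq:w} is an instance of doubly robust estimation \citep{robins}, which \citet{weak} used in active learning with a weak labeler.

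For the zero-one loss, lower bounds proportional to $\nu^2/\eps^2$ are due to \citet{kaariainen} and \citet{beygelzimer}, and \citet{hanneke} obtained the matching leading term for every class. The hinge loss is linear on $[-1,1]$, so its optimal aggregate is a single model. The exponent $2$ for that loss should therefore be credited to these works. Their lower bounds confine the difficulty to a region of mass about $\nu$. That device, which we called dilution, does not by itself give the larger bound $\nu\phi^{-1}(\nu)$. \citet{negative} showed that active learning with convex losses often fails to improve the passive rate in the number of labels. This agrees with our table, where the saving is in $\nu$. \citet{surrogate} and \citet{ganju} use surrogate losses to control classification error, under assumptions on the surrogate minimizer that we do not make.

For the squared loss, the upper bound $M\nb/\eps$ is essentially that of \citet{chenprice}; see \citet{gajjar} for constrained regression. Our extension to curved losses uses a standard analysis of stochastic gradient steps \citep{lan}. Lemma~\ref{lem:hull} combines Maurey's empirical method \citep{pisier} with self-normalized importance sampling \citep{agapiou}. The change of measure after \eqref{eq:post} follows \citet{auer}.

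\section{Conclusions and Discussions}
For small $\eps$ and many models, the worst-case benefit of active learning in convex aggregation is a factor of order $\phi^{-1}(\nu)$, and one pass of mirror descent obtains it. Two questions remain.

\textbf{The remaining logarithms.} For curved losses, we do not know whether $\log M$ in the upper bound can be replaced by $\log(1+M\eps/u)$. For admissible losses that are not curved, our lower bounds require $M$ to be polynomially large in $1/\eps$, and when $\lambda>c$ they leave a gap of up to $\log(1/\eps)$.

\textbf{Short streams with few models.} The learner that attains $M\nb/\eps$ may read a number of unlabeled points exponential in $M$. It would be useful to attain this label bound with a stream of optimal length, as Theorem~\ref{thm:upper}(c) does for large $M$.

\appendix
\section{Regret Bound}
\begin{proof}[Proof of Lemma~\ref{lem:md}]
Let $\Phi_\gamma(\xi)=\frac1\gamma\log\big(\frac1M\sum_je^{-\gamma\xi_j}\big)$. This is nondecreasing in $\gamma$ by the power mean inequality, and $\Phi_\gamma(0)=0$. Using $\log(1+x)\le x$ and $\psi(s)\le\psi(|s|)$,
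\[
\Phi_{\gamma_t}(\xi_t)-\Phi_{\gamma_t}(\xi_{t-1})=\frac1{\gamma_t}\log\big(1+a_t(e^{-\gamma_tw_t}-1)\big)\le-\la\theta_t,g_t\ra+\frac{a_t}{\gamma_t}\psi(\gamma_t|w_t|).
\]
Since $\gamma_t$ is nonincreasing, the left sides sum to at least $\Phi_{\gamma_T}(\xi_T)$. That quantity is at least $-\la\theta,\xi_T\ra-\log(M)/\gamma_T$.
\end{proof}

\section{Approximation by a Random Convex Hull}
\begin{proof}[Proof of Lemma~\ref{lem:hull}]
For a set $A$ with $G/q$ points in each group, define
\[
W_g(A)=1+q\sum_{x\in A\cap g}v^\circ(x),\qquad W(A)=\prod_gW_g(A).
\]
These weights are nonnegative, since $W_g(A)\ge1-\sum_{x\in g}v(x)$. If $A$ is uniformly random, the restriction of $\one_A$ to a group has mean $1/q$ and covariance matrix $\frac\rho q(\mathrm{Id}-\frac1G\one\one^\top)$. Different groups are independent. Therefore
\[
\E W(A)=1,\qquad\E W(A)^2\le\Gamma,\qquad\E[W(A)\one_A]=\pi .
\]
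In particular $0\le\pi\le1$.

Let $A^1,\dots,A^q$ be one of the $k=\lfloor M/q\rfloor$ partitions. The variables $W_g(A^1),\dots,W_g(A^q)$ are exchangeable and have constant sum. So $0\le\E[W_g(A^i)W_g(A^{i'})]\le1$ for $i\ne i'$. Multiplying over $g$ shows that $W(A^i)$ and $W(A^{i'})$ have nonpositive covariance. Hence $\bar W=\frac1{kq}\sum_jW(A_j)$ satisfies
\[
\E(\bar W-1)^2\le\frac{\Gamma-1}{kq}.
\]

Next let $\tilde a=\frac1{kq}\sum_jW(A_j)\one_{A_j}$, which has mean $\pi$. The function $\tilde a-1/q$ is an average of $k$ independent copies of $\frac1q\sum_i(W(A^i)-1)\one_{A^i}$. The sets $A^i$ are disjoint and have mass $1/q$, so each copy has expected squared norm at most $(\Gamma-1)/q^2$. Thus
\[
\E\|\tilde a-\pi\|^2\le\frac{\Gamma-1}{kq^2}.
\]

Finally choose $\theta_j\propto W(A_j)$, with $\theta$ arbitrary if $\bar W=0$. Then $\tilde a=\bar Wa_\theta$ and $\|a_\theta\|^2\le1/q$, so $\|a_\theta-\tilde a\|^2\le(\bar W-1)^2/q$. Combining the last two displays gives $\E\|a_\theta-\pi\|^2\le4(\Gamma-1)/(kq^2)$. The lemma follows because $kq\ge M/2$.
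\end{proof}

\end{document}
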